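\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}
\DeclareMathOperator*{\esssup}{esssup}

\begin{document}

\title{Regularization by Rough Noise for the First-Order BSPDE of Swing Options with Smooth Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of a swing contract whose total volume is charged by a smooth convex penalty solves a first-order backward stochastic partial differential equation. In general it is not twice differentiable in the volume. We prove that adding an independent fractional noise with Hurst parameter $H<1/2$ to an arbitrary integrable cash-flow makes the value of class $C^{1+\beta}$ for every $\beta<1/H$. This holds in every dimension and for every convex Lipschitz Hamiltonian, without any Markov assumption. We deduce that the optimal control is unique. We also show that, in this generality, the exponent $1/H$ cannot be increased and the penalty cannot be replaced by a firm cap on the volume.
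\\[0.2cm] \emph{Keywords:} Backward SPDE, fractional Brownian motion, regularization by noise, swing options.
\\[0.2cm] \emph{AMS classification:} 60H15; 60H50; 49L20; 91G20.
\end{abstract}

\section{Introduction}

A swing option entitles its holder to draw gas or electricity at a contractual price and at a rate of her own choice. The rate is bounded, and the total volume is either capped or charged by a penalty at maturity. The holder decides by comparing the current payoff with the marginal value of the volume. How the price of the contract depends on the volume is therefore a central question, both for exercise and for numerical valuation.

Contracts with penalties were studied in discrete time by \citet{Bal} and \citet{BBP}. The formulation in continuous time goes back to \citet{Ke}, and Markovian models are treated in \citet{BLN} and \citet{BCV}. \citet{BD1} removed the Markov assumption. For the capped contract they proved that the value solves a first-order backward stochastic partial differential equation (BSPDE). In \citet{BD2} they showed that it is once continuously differentiable in the volume if the cash-flow is left-continuous in expectation. This raises the question of how smooth the solution of such an equation can be, and which property of the cash-flow decides.

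We address this question for contracts with a smooth convex penalty $G$. If $X$ is the discounted payoff per unit of volume, the value is
$$
J(t,y)=\esssup_u E\left[\left.\int_t^T u(s)X(s)\,ds-G\Big(y+\int_t^T u(s)\,ds\Big)\right|\mathcal F_t\right],
$$
where $u$ runs through the adapted processes with values in $[0,L]$. The BSPDE reads
\begin{equation}\label{swing}
J(t,y)=E\left[\left.-G(y)+L\int_t^T\big(X(s)+D_yJ(s,y)\big)_+\,ds\right|\mathcal F_t\right].
\end{equation}
This equation has no diffusion in $y$, and its nonlinearity has a corner. Smooth data do not help. For $X\equiv0$ and $G(y)=y^2/2$ the solution is $-\frac12\,\mathrm{dist}(y,[-L(T-t),0])^2$, whose second derivative jumps.

Our main result is that rough data do help. Suppose that
\begin{equation}\label{model}
X(t)=Z(t)+c\int_0^t(t-r)^{H-1/2}\,dB(r),\qquad c>0,\quad 0<H<1/2,
\end{equation}
where $B$ is a Brownian motion and $Z$ is an integrable process adapted to a filtration independent of $B$. No path regularity is required of $Z$, so it may contain seasonality, spikes and any number of further factors. If the derivatives of $G$ of order two and higher are bounded, then almost surely, for all $t$,
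$$
J(t,\cdot)\in C^{1+\beta}\qquad\text{for every }\beta<1/H.
$$
The bounds on the second and higher derivatives are deterministic and do not depend on $Z$. Thus the value is three times continuously differentiable for every $H<1/2$, and it gains derivatives as the price becomes rougher. For a log-modulated noise it is $C^\infty$. Rough components were found in electricity spot prices by \citet{Ben}.

We prove the result for several commodities and several volume variables, with any convex Lipschitz function in place of $L(\cdot)_+$ (Theorem \ref{thm:main}). A local version covers the call payoff in exponential models (Corollary \ref{cor:exp}). We then show that the optimal control is unique; for (\ref{swing}) it is bang-bang. The exponent is optimal: for a quadratic penalty and a generic deterministic $Z$ in (\ref{model}), the value is not locally $C^{1+\beta}$ for any $\beta>1/H$ (Theorem \ref{thm:sharp}). We do not decide the case $\beta=1/H$. The capped contract is not covered, and Example \ref{ex:cap} shows that the theorem would be false for it.

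The link between BSPDEs and non-Markovian control is due to \citet{Pe}. For degenerate nonlinear equations one usually works with generalized solutions, see \citet{QW}, \citet{CS} and \citet{Qi}. In the regularity theory of degenerate BSPDEs, e.g.\ \citet{DTZ}, the solution inherits its smoothness from the coefficients. Regularization by noise is well developed for forward equations. We mention \citet{FGP} for the transport equation and \citet{HP} for infinitely regularizing paths. \citet{CG} showed that averaging along a fractional Brownian path improves a function by almost $1/(2H)$ derivatives. These results do not apply directly to (\ref{swing}). There the argument of the nonlinearity contains the unknown $D_yJ$, which reacts to the same noise through the forecast of all future prices. We know of no earlier result in which non-Markovian noise smooths the solution of a nonlinear first-order BSPDE.

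The proof resamples one Gaussian coordinate of $B$, supported on a time interval of length $\epsilon$ and with many vanishing moments. This moves the current price by about $\epsilon^H$. It hardly moves the forecast, and so it changes the marginal value by little more than $\epsilon$. The gap between these two scales yields the exponent $1/H$. Comparing a random variable with a conditionally Gaussian one at a well-chosen small scale is the method of \citet{FP} and \citet{DF}. The use of vanishing moments to localize fractional noise is familiar from wavelet expansions, see \citet{MST}.

Section 2 contains the setting and the solution of the BSPDE for smooth Hamiltonians. The resampling estimates are derived in Section 3, and the main result is proved in Section 4. Section 5 treats the optimal control, and Section 6 the sharpness of the result.

\section{The control problem and its smooth approximations}

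We fix an arbitrary filtered probability space $(\Omega_0,\mathcal G,\mathbb G,P_0)$. Let $(\Omega,\mathcal F,\mathbb F,P)$ be its product with the Wiener space of an $n$-dimensional Brownian motion $B$ on $[0,T]$, with the usual augmentation. We write $E_t=E[\,\cdot\,|\mathcal F_t]$. The following assumptions are in force.

\begin{itemize}
\item[(A1)] $H\in(0,1/2)$ and $K\in L^2(0,T)\cap C^\infty((0,T])$. For every $j\ge0$ there are $c_j,C_j,r_j>0$ with
$$
|K^{(j)}(r)|\le C_jr^{-1/2-j}\ \text{ on }(0,T],\qquad (-1)^jK^{(j)}(r)\ge c_jr^{H-1/2-j}\ \text{ on }(0,r_j].
$$
We denote by $\xi$ a progressive version of $\int_0^tK(t-r)\,dB(r)$.

\item[(A2)] $X(t)=\Phi(t,\xi(t))$ for a $\mathbb G$-progressive random field $\Phi$ with $E\int_0^T|\Phi(t,0)|\,dt<\infty$. Each $\Phi(t,\cdot)$ is a $C^\infty$-diffeomorphism of $\mathbb R^n$. For every order at least one, its derivatives and those of its inverse are bounded by a deterministic constant.

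\item[(A3)] $A$ is a $\mathbb G$-progressive $\mathbb R^{d\times n}$-valued process whose operator norm is bounded by a constant $\|A\|$. The function $G:\mathbb R^d\to\mathbb R$ is convex and $C^\infty$, with bounded derivatives of every order at least two. We put $\kappa=\sup|D^2G|$. The function $h:\mathbb R^n\to\mathbb R$ is convex and Lipschitz with constant $L$.
\end{itemize}

A \emph{control} is a progressive $\mathbb R^n$-valued process $u$ with $|u|\le L$. With the convex conjugate $h^*$ and the volume $Y(s)=y+\int_t^sA(r)u(r)\,dr$ we define
$$
R(t,y,u)=E_t\Big[\int_t^T\big(u(s)\cdot X(s)-h^*(u(s))\big)ds-G(Y(T))\Big]
$$
and $\bar J(t,y)=\esssup_uR(t,y,u)$. The corresponding BSPDE is
\begin{equation}\label{BSPDE}
J(t,y)=E_t\Big[-G(y)+\int_t^Th\big(X(s)+A(s)^\top D_yJ(s,y)\big)\,ds\Big].
\end{equation}

\begin{exmp}\label{ex:data}
(i) The swing contract (\ref{swing}) is the case $d=n=1$, $A=1$, $h(x)=Lx_+$. Indeed, $h^*$ is then zero on $[0,L]$ and infinite elsewhere. The choice $A_i(s)={\bf 1}_{\{s\le t_i\}}$ allows penalties at intermediate dates $t_1,\dots,t_d$.

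(ii) (A1) holds if $K(r)$ is $r^{H-1/2}$ times a function in $C^\infty([0,T])$ which is positive at zero. So (\ref{model}) is covered, also with an exponentially damped kernel. For fractional Brownian motion in the Mandelbrot--van Ness representation, one includes the noise before time zero in $\mathbb G$ and its contribution in $Z$.

(iii) The kernel $K(r)=r^{-1/2}(\log(2T/r))^{-2}$, of the log-modulated type used by \citet{BHP}, satisfies (A1) for every $H\in(0,1/2)$.
\end{exmp}

We call an adapted random field $V$ \emph{regular} if it is RCLL in $t$ and differentiable in $y$, if $D_yV(\cdot,0)$ is bounded, and if $D_yV$ is Lipschitz in $y$ with a deterministic constant. A \emph{regular solution} is a regular field which satisfies (\ref{BSPDE}) almost surely for every $(t,y)$. We call $h$ \emph{smooth} if it is $C^\infty$ with bounded derivatives of every order at least one.

The next two lemmas do not use the structure of $X$ or of the filtration. The first is an easy variant of the chain rule in \citet{BD1}.

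\begin{lem}\label{lem:chain}
Suppose $V(t,y)=E_t[V(T,y)+\int_t^Tv(s,y)\,ds]$ is regular. Here $V(T,y)$ and $v(\cdot,y)$ are integrable, and $v$ is progressive and Lipschitz in $y$ with a deterministic constant $C_v$. Then
\begin{equation}\label{time}
|D_yV(r,y)-E_rD_yV(r',y)|\le C_v(r'-r),\qquad r\le r'.
\end{equation}
If $Y$ is adapted, has a deterministic value at $t$ and has uniformly Lipschitz paths, then
$$
V(s,Y(s))+\int_t^s\big(v(r,Y(r))-D_yV(r,Y(r))\cdot\dot Y(r)\big)dr,\qquad t\le s\le T,
$$
is a martingale.
\end{lem}
\begin{proof}
Taking difference quotients gives (\ref{time}). For $s<s'$,
$$
V(s',Y(s'))=V(s',Y(s))+\int_s^{s'}D_yV(s',Y(s))\cdot\dot Y(r)\,dr+O((s'-s)^2).
$$
We apply $E_s$. The first term becomes $V(s,Y(s))-E_s\int_s^{s'}v(r,Y(s))\,dr$. By (\ref{time}) and the Lipschitz bounds, we may replace $v(r,Y(s))$ by $v(r,Y(r))$ and $D_yV(s',Y(s))$ by $D_yV(r,Y(r))$, with a total error $O((s'-s)^2)$. Summing over partitions with vanishing mesh proves the claim.
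\end{proof}

\begin{lem}\label{lem:stab}
Let $J^1,J^2$ be regular solutions for the data $(h^1,X^1)$ and $(h^2,X^2)$, with the same $A$ and $G$. If $h^2$ is smooth, then
$$
|J^1(t,y)-J^2(t,y)|\le T\|h^1-h^2\|_\infty+L\,E_t\int_t^T|X^1(s)-X^2(s)|\,ds .
$$
\end{lem}
\begin{proof}
Put $w^i=X^i+A^\top D_yJ^i$ and $\bar u=\int_0^1\nabla h^2(\vartheta w^1+(1-\vartheta)w^2)\,d\vartheta$. The field $\bar u$ is bounded by $L$ and Lipschitz in $y$. The difference $V=J^1-J^2$ is of the form in Lemma \ref{lem:chain}, with $V(T,\cdot)=0$ and
$$
v=(h^1-h^2)(w^1)+\bar u\cdot(X^1-X^2)+D_yV\cdot A\bar u .
$$
Apply that lemma along the solution of $\dot Y=A\bar u(\cdot,Y)$, $Y(t)=y$.
\end{proof}

For smooth $h$ we solve the equation by the usual stepwise method for forward-backward systems, cf.\ \citet{De}.

\begin{prop}\label{prop:smooth}
Suppose $h$ is smooth. Then $\bar J$ has a version $J$ which is a regular solution and is $C^\infty$ in $y$. It satisfies $0\le-D_y^2J\le\kappa I$. Its higher derivatives are bounded by deterministic constants, which may depend on $h$.
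\end{prop}
\begin{proof}
{\it Step 1:} The reward is jointly concave in $(y,u)$, and $R(t,y,u)+\kappa|y|^2/2$ is convex in $y$ where it is finite. Hence $\bar J(t,\cdot)$ has a concave version whose negative gradient $p(t,\cdot)$ is $\kappa$-Lipschitz. Moreover $|p(t,y)-\nabla G(y)|\le\kappa\|A\|LT$, because $R(t,y,u)+G(y)$ is Lipschitz in $y$ with this constant.

{\it Step 2:} Let $t<t'$ with $(t'-t)\kappa\|A\|^2\|D^2h\|_\infty\le1/2$. Then
\begin{equation}\label{fix}
\zeta\mapsto p\Big(t',\,y+\int_t^{t'}A(s)\nabla h\big(X(s)-A(s)^\top E_s\zeta\big)ds\Big)
\end{equation}
is a contraction on $L^\infty(\mathcal F_{t'};\mathbb R^d)$. Let $\zeta$ be its fixed point, let $u(s)=\nabla h(X(s)-A(s)^\top E_s\zeta)$, and let $Y$ be the associated volume. For any other initial value $\tilde y$ and control $\tilde u$, concavity gives
$$
\bar J(t',\tilde Y(t'))\le\bar J(t',Y(t'))-\zeta\cdot(\tilde Y(t')-Y(t')).
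$$
Since $u(s)$ maximizes $v\mapsto v\cdot(X(s)-A(s)^\top E_s\zeta)-h^*(v)$, we obtain
\begin{multline*}
E_t\Big[\int_t^{t'}(\tilde u\cdot X-h^*(\tilde u))\,ds+\bar J(t',\tilde Y(t'))\Big]\\
\le E_t\Big[\int_t^{t'}(u\cdot X-h^*(u))\,ds+\bar J(t',Y(t'))\Big]-E_t\zeta\cdot(\tilde y-y).
\end{multline*}
By dynamic programming, $u$ is optimal on $[t,t']$ and $p(t,y)=E_t\zeta$. In particular,
\begin{equation}\label{time2}
|p(t,y)-E_tp(t',y)|\le\kappa\|A\|L(t'-t).
\end{equation}
Suppose all derivatives of $p(t',\cdot)$ have deterministic bounds. Then (\ref{fix}) is a $C^\infty$ function of $(y,\zeta)$ with bounded derivatives. By the implicit function theorem, $y\mapsto p(t,y)\in L^\infty$ is $C^\infty$ with bounded derivatives. Starting from $p(T,\cdot)=\nabla G$, we reach every $t$ in a bounded number of steps.

{\it Step 3:} By (\ref{time2}), $p(\cdot,y)$ has an RCLL modification. We choose it for rational $y$ and extend it by continuity in $y$. The deterministic bounds on finite differences in $y$ hold at rational times and at $T$, and hence at all times. So this version is $C^\infty$ in $y$ with bounded derivatives.

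In Step 2 we have $\bar J(t',Y(t'))=\bar J(t',y)-\zeta\cdot\int_t^{t'}Au\,ds+O((t'-t)^2)$ and $E_s\zeta=p(s,y)+O(t'-t)$. Therefore
$$
\bar J(t,y)=E_t\Big[\bar J(t',y)+\int_t^{t'}h\big(X(s)-A(s)^\top p(s,y)\big)ds\Big]+O((t'-t)^2).
$$
Summation over fine partitions gives (\ref{BSPDE}). Finally we take $J(\cdot,0)$ RCLL and put $J(t,y)=J(t,0)-\int_0^1p(t,\vartheta y)\cdot y\,d\vartheta$.
\end{proof}

\section{The influence of the noise on the marginal value}

In this section $h$ is smooth, $J$ is the solution from Proposition \ref{prop:smooth}, and $p=-D_yJ$ is the marginal value. We fix exponents
$$
2<b<a<1/H .
$$
From now on $C$ denotes constants which depend only on the exponents and orders of differentiation involved, on $T,d,n,L,K,G,\|A\|$, and on the derivative bounds in (A2). In particular, they depend on $h$ only through $L$.

Fix $0\le t<s\le T$. An \emph{admissible curve} is an adapted process $Y$ on $[t,T]$ with deterministic initial value and with $L\|A\|$-Lipschitz paths. We put
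$$
\lambda_0=\max\{\lambda_*,(s-t)^{-1/a}\},
$$
where $\lambda_*\ge2$ is a sufficiently large constant of the same kind as $C$.

For $\lambda\ge\lambda_0$ we resample the noise as follows. Let $\epsilon=\lambda^{-a}$, so that $\epsilon\le s-t$. Fix an integer $m$ with $m(a-b)\ge2b+1$ and let $q(x)=x^m(1-x)^m$. Define
$$
e(r)=c\,\epsilon^{-1/2}q^{(m)}\Big(\frac{s-r}{\epsilon}\Big){\bf 1}_{[s-\epsilon,s]}(r),\qquad N=\int_0^Te(r)\,dB(r),
$$
where $c=c(m)>0$ makes $\|e\|_{L^2}=1$. We extend the probability space by an independent copy $N'$ of $N$ and set
$$
B'=B+(N'-N)\int_0^\cdot e(r)\,dr,\qquad \Omega_\lambda=\{|N-N'|\le\lambda\}.
$$
The map $(\om_0,B,N')\mapsto(\om_0,B',N)$, where $\om_0$ stands for the coordinate in $\Omega_0$, is a measure preserving involution. A prime on a random variable or field denotes its composition with this map. We record three facts, all up to null sets.
\begin{itemize}
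\item[(a)] Random variables which are $\mathcal F_{s-\epsilon}$-measurable, or depend on the $\Omega_0$-coordinate only, are unchanged.
\item[(b)] For $r\ge s$ the involution preserves $\hat{\mathcal F}_r=\mathcal F_r\vee\sigma(N')$.
\item[(c)] $N$ is independent of the $\sigma$-field $\mathcal A$ generated by $\mathcal G$, $B-N\int_0^\cdot e\,dr$ and $N'$. This $\sigma$-field contains $\mathcal F_t$, and the primed copy of every $\mathcal F_T$-measurable random variable is $\mathcal A$-measurable.
\end{itemize}

For $r\ge s$ we have $\xi'(r)-\xi(r)=(N'-N)\sigma(r)$, where
\begin{align*}
\sigma(r)&=c\,\epsilon^{1/2}\int_0^1K(r-s+\epsilon x)q^{(m)}(x)\,dx\\
&=c\,\epsilon^{m+1/2}\int_0^1(-1)^mK^{(m)}(r-s+\epsilon x)q(x)\,dx .
\end{align*}
The boundary terms in the integration by parts vanish, also for $r=s$, by the upper bounds in (A1). For large $\lambda_*$ it follows that
\begin{equation}\label{sigma}
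C^{-1}\epsilon^H\le\sigma(s)\le C,\qquad |\sigma(r)|\le C\Big(\frac{\epsilon}{r-s}\Big)^{m+1/2}\quad\text{for }r>s .
\end{equation}
So the current price moves on a scale of at least $\epsilon^H$, which is much larger than $1/\lambda$. We next show that the marginal value moves much less.

\begin{lem}\label{lem:influence}
For every admissible curve $Y$,
$$
|Y(s)-Y'(s)|+\sup_y|p(s,y)-p'(s,y)|\le C\lambda^{-b}\quad\text{on }\Omega_\lambda .
$$
\end{lem}
\begin{proof}
By (a), $Y$ and $Y'$ agree at time $s-\epsilon$. Hence $|Y(s)-Y'(s)|\le2L\|A\|\epsilon$.

As $N'$ is independent of $\mathcal F_T$, $J$ is a regular solution on $[s,T]$ in the filtration $(\hat{\mathcal F}_r)$. By (b), so is $J'$, with $X'$ in place of $X$. Let $\bar s=(s+\lambda^{-b})\wedge T$. On the set $\Omega_\lambda\in\hat{\mathcal F}_s$, (A2) and (\ref{sigma}) give
$$
|X(r)-X'(r)|\le C\lambda\cdot\lambda^{-m(a-b)}\le C\lambda^{-2b},\qquad \bar s<r\le T .
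$$
Lemma \ref{lem:stab} yields $\sup_y|J(\bar s,y)-J'(\bar s,y)|\le C\lambda^{-2b}$ there. Both Hessians are bounded by $\kappa$. Hence Landau's inequality $\|\nabla f\|_\infty^2\le C\|f\|_\infty\|D^2f\|_\infty$ implies
$$
\sup_y|p(\bar s,y)-p'(\bar s,y)|\le C\lambda^{-b}\quad\text{on }\Omega_\lambda .
$$
We return from $\bar s$ to $s$ by (\ref{time}), applied in $(\hat{\mathcal F}_r)$ with $C_v=\kappa\|A\|L$.
\end{proof}

For the rest of this section we fix an admissible curve $Y$ and write
$$
w=X(s)-A(s)^\top p(s,Y(s)).
$$
We use the Littlewood--Paley decomposition $f=\sum_\lambda f_\lambda$ on $\mathbb R^n$, with $\lambda\in\{1,2,4,\dots\}$. For $\lambda\ge2$ the spectrum of $f_\lambda$ lies in the annulus $\{\lambda/2\le|\cdot|\le2\lambda\}$. The series converges uniformly if $f$ is bounded and Lipschitz. We also use Bernstein's inequalities, see Chapter 2 of \citet{BCD}: if a bounded function $f$ has its spectrum in this annulus, then $\|\nabla f\|_\infty\le C\lambda\|f\|_\infty$, and for every $i$ one can write $f=\Delta^i\tilde f$ with $\|\tilde f\|_\infty\le C\lambda^{-2i}\|f\|_\infty$.

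\begin{lem}\label{lem:resample}
Let $\lambda\ge\lambda_0$, and let $f$ be bounded with spectrum in the above annulus. Let $\Xi$ be $\mathcal F_s$-measurable with $|\Xi|\le M$. Then
\begin{align*}
|E_t[f(w)\Xi]|\le{}&CM\lambda^{-b}\Big(\|f\|_\infty+E_t\sup_{|z|\le1/\lambda}|\nabla f(w+z)|\Big)\\
&+E_t\big[{\bf 1}_{\Omega_\lambda}|f(w)|\,|\Xi-\Xi'|\big].
\end{align*}
\end{lem}
\begin{proof}
With $\bar w=X(s)-A(s)^\top p'(s,Y'(s))$ we split
$$
f(w)\Xi=f(\bar w)\Xi'+(f(w)-f(\bar w))\Xi'+f(w)(\Xi-\Xi')=(I)+(II)+(III).
$$
By (c), conditionally on $\mathcal A$ the vector $\xi(s)$ is Gaussian with covariance $\sigma(s)^2I$. By (A2), $X(s)$ then has a smooth conditional density whose derivatives of order $2i$ have $L^1$-norm at most $C\sigma(s)^{-2i}$. All other random quantities in $(I)$ are $\mathcal A$-measurable. We write $f=\Delta^i\tilde f$ and integrate by parts to get
$$
|E[(I)|\mathcal A]|\le CM(\lambda\sigma(s))^{-2i}\|f\|_\infty\le CM\lambda^{-2i(1-aH)}\|f\|_\infty .
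$$
As $aH<1$, we can choose $i$ with $2i(1-aH)\ge b$.

The complement of $\Omega_\lambda$ is independent of $\mathcal F_t$ and has probability at most $C\lambda^{-b}$. Its contribution to $(II)$ and $(III)$ is thus at most $CM\lambda^{-b}\|f\|_\infty$. On $\Omega_\lambda$, Lemma \ref{lem:influence} gives $|w-\bar w|\le C\lambda^{-b}\le1/\lambda$ if $\lambda_*$ is large. We estimate $(II)$ there by the mean value theorem.
\end{proof}

The first consequence plays the role of a local time estimate.

\begin{cor}\label{cor:local}
If $F:\mathbb R^n\to\mathbb R$ is smooth, convex and $L$-Lipschitz, then
$$
0\le E_t[\Delta F(w)]\le C\lambda_0\le C(s-t)^{-1/a}.
$$
\end{cor}
\begin{proof}
Since $|\nabla F|\le L$, we have $\|(\Delta F)_\lambda\|_\infty\le C\lambda$. So the blocks with $\lambda<\lambda_0$ contribute at most $C\lambda_0$. For $\lambda\ge\lambda_0$, Lemma \ref{lem:resample} with $\Xi=1$ gives $|E_t[(\Delta F)_\lambda(w)]|\le C\lambda^{2-b}$. This is summable over dyadic $\lambda$, because $b>2$.
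\end{proof}

Higher derivatives of $h$ will appear multiplied by random factors. The following notion measures how little such a factor reacts to resampling.

\begin{defi}
Let $0\le\varrho\le b-1$. An $\mathcal F_s$-measurable random variable $\Xi$ is a \emph{weight of order $\varrho$ and size $M$} if $|\Xi|\le M$ and if, for every $\lambda\ge\lambda_0$, there is a random variable $U_\lambda\ge0$ such that
$$
|\Xi-\Xi'|\le M\lambda^{-\varrho}+U_\lambda\ \text{ on }\Omega_\lambda,\qquad E_tU_\lambda\le M\lambda_0\lambda^{-b}.
$$
\end{defi}

Let $\rho$ be the probability density on $\mathbb R^n$ proportional to $(1+|x|^2)^{-n-1}$. We put
$$
h^\lambda=\lambda^n\rho(\lambda\,\cdot)*h .
$$
For every convex $L$-Lipschitz function $h$, the function $h^\lambda$ is smooth, convex and $L$-Lipschitz, and $\|h^\lambda-h\|_\infty\le C/\lambda$.

\begin{prop}\label{prop:weight}
Let $f$ be a partial derivative of $h$ of order $j\ge2$, and let $\Xi$ be a weight of order $\varrho$ and size $M$. Then, for every dyadic $\lambda\ge1$,
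$$
|E_t[f_\lambda(w)\Xi]|\le CM\lambda_0^{\,b}\,\lambda^{j-2-\varrho}.
$$
\end{prop}
\begin{proof}
By convexity, every second derivative of $h$ is dominated in absolute value by $\Delta h$. We move the remaining derivatives to the Schwartz kernel which defines $f_\lambda$. Every Schwartz function, shifted by at most one, is dominated by a multiple of $\rho$. Hence, for all $x$,
$$
|f_\lambda(x)|+\lambda^{-1}\sup_{|z|\le1/\lambda}|\nabla f_\lambda(x+z)|\le C\lambda^{j-2}\Delta h^\lambda(x).
$$
Moreover $\Delta h^\lambda\le C\lambda$, and $E_t[\Delta h^\lambda(w)]\le C\lambda_0$ by Corollary \ref{cor:local}.

For $\lambda<\lambda_0$ this gives the bound $CM\lambda_0\lambda^{j-2}\le CM\lambda_0^{1+\varrho}\lambda^{j-2-\varrho}$. For $\lambda\ge\lambda_0$, Lemma \ref{lem:resample} gives the bound
$$
CM\lambda_0\lambda^{j-1-b}+C\lambda^{j-2}\big(M\lambda_0\lambda^{-\varrho}+\lambda E_tU_\lambda\big).
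$$
In both cases the claim follows from $\varrho\le b-1$.
\end{proof}

\section{Regularity for the BSPDE}

Write $\beta>0$ as $k+\alpha$ with an integer $k$ and $\alpha\in(0,1]$. The norm $\|f\|_{C^\beta}$ is the sum of the supremum norms of $f,Df,\dots,D^kf$ and the $\alpha$-H\"older seminorm $[D^kf]_\alpha$.

\begin{thm}\label{thm:main}
Suppose (A1)--(A3). Then $\bar J$ has a version $J$ which is the unique regular solution of (\ref{BSPDE}). For every $\beta\in(1,1/H)$, almost surely,
$$
\sup_{t\in[0,T]}\|D_y^2J(t,\cdot)\|_{C^{\beta-1}}\le C .
$$
The constant depends only on $\beta,H,T,d,n,L,K,G,\|A\|$ and the derivative bounds in (A2). In particular, $J(t,\cdot)$ is $C^\infty$ if (A1) holds for every $H\in(0,1/2)$.
\end{thm}

The theorem rests on the following a priori estimate.

\begin{prop}\label{prop:apriori}
In the setting of Section 3, let $1<\beta<b$. Then, for every $t$, $\|D_yp(t,\cdot)\|_{C^{\beta-1}}\le C$ almost surely.
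\end{prop}
\begin{proof}
We know that $|D_yp|\le\kappa$. By induction, it suffices to prove the following statement. If $\beta=k+\alpha<b$ with $k\ge1$ and $\alpha\in(0,1]$, and if $|D_y^ip|\le C$ for $1\le i\le k$, then
$$
Q(t):=\big\|[D_y^kp(t,\cdot)]_\alpha\big\|_{L^\infty(\Omega)}\le C .
$$
Note that $\sup_tQ(t)<\infty$ by Proposition \ref{prop:smooth}.

{\it Step 1:} We represent differences of $D_y^kp$ along characteristics.

Let $w(s,y)=X(s)-A(s)^\top p(s,y)$, and let $V$ be a component of $D_y^kp$. We differentiate (\ref{BSPDE}) $k+1$ times and use the symmetry of $D_yp$. This shows that $V$ is of the form in Lemma \ref{lem:chain}, with
$$
v=D_yV\cdot A\nabla h(w)+S .
$$
Here $S$ is a finite linear combination of terms $f(w)\Gamma$. In each term, $f$ is a partial derivative of $h$ of some order $j\in\{2,\dots,k+1\}$. The factor $\Gamma$ is a product of entries of $A$ and of $j$ partial derivatives of components of $p$, whose orders are positive and add up to $k+1$. In particular, none of these orders exceeds $k+2-j$.

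Fix $t$ and two points $y^0\ne y^1$, and put $\delta=|y^1-y^0|$. For $i=0,1$ let $Y^i$ solve $\dot Y=A\nabla h(w(\cdot,Y))$ with $Y(t)=y^i$. Define
$$
\bar Y=Y^1-Y^0,\qquad Y^\vartheta=Y^0+\vartheta\bar Y,\qquad w^\vartheta(s)=w(s,Y^\vartheta(s)),\qquad 0\le\vartheta\le1 .
$$
Every $Y^\vartheta$ is an admissible curve. We have $|\frac{d}{ds}\bar Y|\le\ell\,|\bar Y|$, where
$$
\ell(s)=\kappa\|A\|^2\int_0^1\Delta h(w^\vartheta(s))\,d\vartheta .
$$
Hence the discount factor $\mathcal E(s)=\exp(-\int_t^s\ell\,dr)$ satisfies
\begin{equation}\label{discount}
\mathcal E|\bar Y|\le\delta,\qquad \mathcal E|\bar Y|^\alpha\le\delta^\alpha .
\end{equation}
Corollary \ref{cor:local} shows that
\begin{equation}\label{ell}
E_t\ell(s)\le C(s-t)^{-1/a}.
\end{equation}
Let $\Theta(s)=V(s,Y^1(s))-V(s,Y^0(s))$. Lemma \ref{lem:chain} and integration by parts give
\begin{equation}\label{rep}
\Theta(t)=E_t\Big[\mathcal E(T)\Theta(T)+\int_t^T\mathcal E\big(\ell\,\Theta+S(s,Y^1)-S(s,Y^0)\big)ds\Big].
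\end{equation}
By (A3), (\ref{discount}) and (\ref{ell}),
\begin{equation}\label{easy}
\mathcal E(T)|\Theta(T)|\le C\delta^\alpha,\qquad E_t[\mathcal E\ell|\Theta|(s)]\le C(s-t)^{-1/a}Q(s)\delta^\alpha .
\end{equation}

{\it Step 2:} We identify the weights.

Fix $s>t$ and put $\theta=b/\beta>1$ and $M=C(1+Q(s))$. Let $1\le i\le k$. We apply the interpolation inequality
$$
\|D^ig\|_\infty\le C\|g\|_\infty^{1-i/\beta}[D^kg]_\alpha^{i/\beta}
$$
to $g=p(s,\cdot)-p'(s,\cdot)$. By Lemma \ref{lem:influence}, $\|D^ig\|_\infty\le M\lambda^{-\theta(\beta-i)}$ on $\Omega_\lambda$. Replacing the argument $Y^\vartheta(s)$ by its primed copy changes $D_y^ip(s,\cdot)$ by at most $M\lambda^{-b\min(1,\beta-i)}$. This is no larger, because $\min(1,\beta-i)\ge1-i/\beta$. So the components of $D_y^ip(s,Y^\vartheta(s))$ are weights of size $M$ and order $\theta(\beta-i)=b-\theta i\le b-1$.

The processes $\mathcal E$ and $\mathcal E\bar Y/\delta$ are bounded by one, and their time derivatives are bounded by $2\ell$. At time $s-\epsilon$ they agree with their primed copies. At time $s$ they therefore differ from these by at most $U_\lambda=2\int_{s-\epsilon}^s(\ell+\ell')\,dr$. By (\ref{ell}),
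$$
E_tU_\lambda\le C\int_{s-\epsilon}^s(r-t)^{-1/a}dr\le C\epsilon(s-t)^{-1/a}\le C\lambda_0\lambda^{-b}.
$$

All these factors are bounded by $C$, and $A$ is not affected by resampling. We conclude the following. Take a product of entries of $A$ and of derivatives of $p$ of orders between $1$ and $i$, each evaluated on one of the curves $Y^\vartheta$. Multiply it by $\mathcal E$ or by a component of $\mathcal E\bar Y/\delta$. At time $s$, the result is a weight of order $\theta(\beta-i)$ and size $CM$.

{\it Step 3:} We show that
\begin{equation}\label{source}
\big|E_t\big[\mathcal E(s)\big(S(s,Y^1(s))-S(s,Y^0(s))\big)\big]\big|\le CM\lambda_0^{\,b}\delta^\alpha .
\end{equation}
We suppress $s$ and consider one term $f(w)\Gamma$ of $S$. Its contribution is $I_1(f)+I_2(f)$, where
\begin{align*}
I_1(f)&=E_t\big[\mathcal E\,(f(w^1)-f(w^0))\,\Gamma(Y^0)\big],\\
I_2(f)&=E_t\big[\mathcal E\,f(w^1)\,(\Gamma(Y^1)-\Gamma(Y^0))\big].
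\end{align*}
Let $\gamma=(\theta-1)\alpha>0$. By Step 2 with $i=k+2-j$, the weights $\mathcal E\Gamma(Y^\vartheta)$ have order $\theta(j-2+\alpha)\ge j-2+\alpha+\gamma$. We apply Proposition \ref{prop:weight} to the two parts of each difference separately and get
\begin{equation}\label{high}
|I_1(f_\lambda)|+|I_2(f_\lambda)|\le CM\lambda_0^{\,b}\lambda^{-\alpha-\gamma}.
\end{equation}

For a second estimate of $I_1$ we write
$$
f_\lambda(w^1)-f_\lambda(w^0)=-\int_0^1(\nabla f)_\lambda(w^\vartheta)\cdot A^\top D_yp(Y^\vartheta)\bar Y\,d\vartheta .
$$
This raises the order of the derivative of $h$ by one and produces a factor $\delta$. The order of the weight is unchanged, since $1\le k+2-j$. Hence
\begin{equation}\label{low}
|I_1(f_\lambda)|\le CM\lambda_0^{\,b}\,\delta\,\lambda^{1-\alpha-\gamma}.
\end{equation}

If $j\ge3$, we write $\Gamma(Y^1)-\Gamma(Y^0)=\int_0^1D_y\Gamma(Y^\vartheta)\cdot\bar Y\,d\vartheta$. The derivatives of $p$ in $D_y\Gamma$ have orders at most $k+3-j\le k$. The resulting weights thus have order $\theta(j-3+\alpha)\ge j-3+\alpha+\gamma$, and (\ref{low}) also holds for $I_2(f_\lambda)$.

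Since $\min(1,\delta\lambda)\le(\delta\lambda)^\alpha$, the smaller of the bounds (\ref{high}) and (\ref{low}) is at most $CM\lambda_0^{\,b}\delta^\alpha\lambda^{-\gamma}$. This is summable over dyadic $\lambda$.

Only $I_2(f)$ for $j=2$ remains. Here $|f|\le\Delta h$ and $[\Gamma]_\alpha\le CM$. So (\ref{discount}) and Corollary \ref{cor:local} give $|I_2(f)|\le CM\lambda_0\delta^\alpha$. This proves (\ref{source}).

{\it Step 4:} We insert (\ref{easy}) and (\ref{source}) into (\ref{rep}) and let $y^0,y^1$ run through the rational points. This gives
$$
Q(t)\le C+C\int_t^T(s-t)^{-b/a}\big(1+\tilde Q(s)\big)ds
$$
for every measurable function $\tilde Q\ge Q$. As $b<a$, we can choose $\mu>0$ with $C\int_0^\infty r^{-b/a}e^{-\mu r}dr\le1/2$. Let $Q^*=\sup_te^{-\mu(T-t)}Q(t)$, which is finite, and take $\tilde Q(s)=Q^*e^{\mu(T-s)}$. Then $Q^*\le C+Q^*/2$, and the assertion follows.
\end{proof}

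\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $a,b$ with $\max(2,\beta)<b<a<1/H$. Let $J^\lambda$ be the solution for $h^\lambda$ from Proposition \ref{prop:smooth}. By Lemma \ref{lem:stab} and right-continuity, $J^\lambda$ converges as $\lambda\to\infty$ to a field $J$, uniformly in $(t,y)$ and uniformly off a null set. The conjugates $(h^\lambda)^*$ and $h^*$ are finite on the same set, and they differ there by at most $C/\lambda$. Hence $J$ is a version of $\bar J$.

By Proposition \ref{prop:apriori} and right-continuity, $\|D_y^2J^\lambda(t,\cdot)\|_{C^{\beta-1}}\le C$ holds for all $t$ simultaneously, with $C$ independent of $\lambda$. This bound passes to the limit. By Landau's inequality the gradients converge uniformly, so $J$ is a regular solution of (\ref{BSPDE}). By Lemma \ref{lem:stab}, every regular solution is within $C/\lambda$ of $J^\lambda$. This proves uniqueness.
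\end{proof}

The call payoff on an exponential price does not satisfy (A2). It is nevertheless covered locally, because only a bounded range of prices matters for the exercise decision.

\begin{cor}\label{cor:exp}
Consider the swing contract (\ref{swing}) under (A1) and (A3), with $G$ nondecreasing. Suppose
$$
X(t)=e^{-r_0t}\big(e^{Z(t)+\xi(t)}-K_0\big)_+,
$$
where $r_0\in\mathbb R$, $K_0>0$, and $Z$ is $\mathbb G$-progressive with $E\int_0^T(|Z|+e^Z)\,dt<\infty$. Then, for every $t$, $\bar J(t,\cdot)$ has a version which is locally $C^{1+\beta}$ for every $\beta<1/H$.
\end{cor}
\begin{proof}
Fix $y_1<y_2$ and put $g_1=G'(y_1)\ge0$ and $g_2=G'(y_2+LT)$. For initial volumes in $[y_1,y_2]$, the marginal penalty always lies in $[g_1,g_2]$. We may therefore restrict attention to controls with $u=0$ on $\{X\le g_1\}$ and $u=L$ on $\{X>g_2\}$.

Let $\varphi$ be a smooth increasing diffeomorphism of $\mathbb R$ which equals the exponential function on a large compact interval and is affine near $\pm\infty$. Then $\tilde X(t)=e^{-r_0t}(\varphi(Z(t)+\xi(t))-K_0)$ satisfies (A2). If the interval is large enough, the two sets above are the same for $X$ and $\tilde X$, and $X=\tilde X$ outside them. So on $[y_1,y_2]$ the two values differ by a random variable which does not depend on $y$. Now apply Theorem \ref{thm:main} to $\tilde X$.
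\end{proof}

\section{Uniqueness of the optimal control}

The characterization of optimal controls in \citet{BD1} leaves the exercise rate undetermined where the payoff equals the marginal value. In our setting such ties occur only on a null set, whichever control is used.

\begin{thm}\label{thm:control}
Suppose (A1)--(A3) and fix $(t,y)$. For a control $u$ with volume $Y$, let $w(s)=X(s)+A(s)^\top D_yJ(s,Y(s))$.
\begin{enumerate}
\item[(i)] For every control, $h$ is differentiable at $w(s)$, $ds\otimes P$-almost everywhere.
\item[(ii)] A control is optimal if and only if $u=\nabla h(w)$ almost everywhere.
\item[(iii)] Up to null sets there is exactly one optimal control.
\end{enumerate}
In particular, for the swing contract (\ref{swing}) the optimal control is the bang-bang control $u(s)=L{\bf 1}_{\{X(s)+D_yJ(s,Y(s))>0\}}$.
\end{thm}
\begin{proof}
(i) Fix $s>t$ and $\mu\ge1$. We apply Corollary \ref{cor:local} to the solution $J^\lambda$ and the function $F=h^\mu$, and let $\lambda\to\infty$. This gives $E[\Delta h^\mu(w(s))]\le C(s-t)^{-1/a}$.

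Suppose $h$ is not differentiable at $x$. Its directional derivative $h_x$ at $x$ is then convex and not linear, so $\Delta h_x$ is a nonzero positive measure. By dominated convergence, as $\mu\to\infty$,
$$
\mu^{-1}\Delta h^\mu(x)=\int\Delta\rho(z)\,\mu\big(h(x+z/\mu)-h(x)\big)dz\ \to\ \int\rho\;d(\Delta h_x)>0 .
$$
Thus $\Delta h^\mu(x)\to\infty$. By Fatou's lemma, $w(s)$ almost surely avoids such points.

(ii) Lemma \ref{lem:chain}, applied to $J$, gives
$$
J(t,y)-R(t,y,u)=E_t\int_t^T\big(h(w)+h^*(u)-u\cdot w\big)ds .
$$
The integrand is nonnegative, and it vanishes exactly if $u\in\partial h(w)$. Now use (i).

(iii) The functional $u\mapsto E[R(t,y,u)]$ is concave and, by Fatou's lemma, upper semicontinuous in $L^2$. The set of controls is bounded, closed and convex in $L^2$, so the maximum is attained. A maximizer is optimal for $J(t,y)$, because controls can be pasted on sets in $\mathcal F_t$.

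Let $u^1,u^2$ be optimal. By concavity their average $u$ is optimal, and $h^*(u)=(h^*(u^1)+h^*(u^2))/2$ almost everywhere. Let $w$ be the process associated with $u$. The two nonnegative quantities $h(w)+h^*(u^i)-u^i\cdot w$ then have average zero. By (i), $u^1=\nabla h(w)=u^2$.
\end{proof}

\section{Sharpness}

We finally show that the exponent in Theorem \ref{thm:main} cannot be improved. Consider the swing contract (\ref{swing}) with trivial $\mathbb G$ and
$$
G(y)=y^2/2,\qquad K(r)=r^{H-1/2},\qquad X(t)=z(t)+\xi(t).
$$
The seasonal curve $z$ belongs to the Banach space $D[0,T]$ of deterministic RCLL functions with the supremum norm. We write $J^z$ for the value and $p^z=-D_yJ^z$.

\begin{thm}\label{thm:sharp}
For all $z$ outside a meagre subset of $D[0,T]$, the function $J^z(0,\cdot)$ is not locally $C^{1+\beta}$ for any $\beta>1/H$.
\end{thm}

The proof uses an estimate on how fast the marginal value can move.

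\begin{lem}\label{lem:move}
For all $z$ and $y$, and for $0\le s\le\delta\le T/2$,
$$
E\big|E_sp^z(2\delta,y)-Ep^z(2\delta,y)\big|\le C\delta^H .
$$
\end{lem}
\begin{proof}
By approximation we may replace $h$ by $h^\lambda$. We first prove a comparison principle. Let $p,\tilde p$ belong to two prices $X,\tilde X$ in a common filtration. Suppose that $\tilde X\le X+\eta$ on $[t,T]$, where $\eta\ge0$ is integrable and known at time $t$. We claim that $\tilde p(t,y)\le p(t,y)+\eta$.

Let $Y$ solve $\dot Y=\nabla h(X-p(\cdot,Y))$ with $Y(t)=y$, and put $M=p(\cdot,Y)$. Define $\tilde Y,\tilde M$ in the same way. By Lemma \ref{lem:chain}, $M$ and $\tilde M$ are bounded martingales, with terminal values $Y(T)$ and $\tilde Y(T)$. Suppose that $\tilde M>M+\eta$ on all of $[t,T]$ along some path. Then $\tilde X-\tilde M\le X-M$ along this path, so $\tilde Y(T)\le Y(T)$, which is a contradiction. Hence $\tilde M\le M+\eta$ at some time. Optional sampling at the first such time proves the claim.

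Now replace $B$ on $[0,\delta]$ by an independent copy, keep the later increments, and call the resulting price $\tilde X$. Integration by parts gives
$$
\sup_{r\ge2\delta}\Big|\int_0^\delta K(r-x)\,dB(x)\Big|\le2K(\delta)\sup_{x\le\delta}|B(x)| .
$$
Hence $\eta=\sup_{r\ge2\delta}|X(r)-\tilde X(r)|$ satisfies $E\eta\le C\delta^H$. We apply the comparison principle in both directions at time $2\delta$, in the filtration enlarged by the copy. It yields $E|p(2\delta,y)-\tilde p(2\delta,y)|\le C\delta^H$. Since $\tilde p(2\delta,y)$ has the law of $p(2\delta,y)$ and is independent of $\mathcal F_s$, Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
It suffices to treat one $\beta>1/H$, as countably many values are enough. Fix an integer $k>1+\beta$ and let $\mathcal D_\eta f(y)=\sum_{i=0}^k(-1)^i\binom ki f(y+i\eta)$. For $R_1,R_2\in\mathbb N$, let $\mathcal Z(R_1,R_2)$ be the set of all $z$ with $\|z\|_\infty\le R_1$ and
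$$
|\mathcal D_\eta J^z(0,y)|\le R_2\,\eta^{1+\beta}\qquad\text{for }|y|\le R_1+LT+1,\quad 0<\eta\le1 .
$$
These sets are closed, because $J^z(0,y)$ is Lipschitz in $z$. Their union contains every $z$ for which $J^z(0,\cdot)$ is locally $C^{1+\beta}$. So we must show that they have no interior points.

Suppose $z$ is an interior point of $\mathcal Z(R_1,R_2)$. The function $\pi=p^z(0,\cdot)$ is nondecreasing, it is $C^1$ by Theorem \ref{thm:main}, and $|\pi(y)-y|\le LT$. By Sard's theorem we can find $y_0$ such that $W=\pi'(y_0)>0$ and $c_1=\pi(y_0)$ is as close to $z(0)$ as we wish. Choose $c_2<c_1$ close to $c_1$. For $i=1,2$ let $z_i$ be equal to $c_i$ on $[0,\delta)$ and to $z$ on $[\delta,T]$. Then $z_1,z_2\in\mathcal Z(R_1,R_2)$ for all small $\delta$, and $|y_0|\le R_1+LT$.

The fields $J^{z_1}$, $J^{z_2}$ and $J^z$ coincide from time $\delta$ on. Hence (\ref{time}) and Lemma \ref{lem:move} give $E|p^{z_i}(s,y)-\pi(y)|\le C\delta^H$ for $s\le\delta$. We also have $E|\xi(s)|\le C\delta^H$. The BSPDE on $[0,\delta]$ therefore yields, uniformly in $y$,
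$$
J^{z_1}(0,y)-J^{z_2}(0,y)=L\delta\big[(c_1-\pi(y))_+-(c_2-\pi(y))_+\big]+O(\delta^{1+H}).
$$
The bracket vanishes for $y\ge y_0$, and it equals $W\eta+o(\eta)$ at $y=y_0-\eta$. We apply $\mathcal D_\eta$ at this point and obtain, for small $\eta$,
$$
2R_2\,\eta^{1+\beta}\ge\tfrac12LW\delta\eta-C\delta^{1+H}.
$$
Let $\eta=c\,\delta^H$, with $c$ so large that the right-hand side is at least $\delta^{1+H}$. The left-hand side is then of order $\delta^{H+\beta H}$. Since $\beta H>1$, this is a contradiction for small $\delta$.
\end{proof}

The last example explains the role of the penalty. Under a firm cap the noise does not even restore differentiability.

\begin{exmp}\label{ex:cap}
Consider the contract of \citet{BD1}, in which $0\le u\le L$, $\int_0^Tu\,ds\le1-y$, and there is no penalty. Denote its value at time zero by $v(y)$. With $\xi$ as above, let
$$
X(t)=c\,{\bf 1}_{[0,T/2)}(t)+\xi(t),\qquad \xi^*=\sup_{t\le T}|\xi(t)|,\qquad y_0=1-LT/2 .
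$$
Take a control which is admissible for $y_0-\eta$, and stop it once it has used the volume $LT/2$. This removes at most $\eta$ units, none of them before time $T/2$. Hence $v(y_0-\eta)-v(y_0)\le\eta E\xi^*$.

A control which is admissible for $y_0+\eta$ leaves a capacity of at least $\eta$ unused on $[0,T/2)$. Filling the first $\eta$ units of this capacity gives $v(y_0)-v(y_0+\eta)\ge\eta(c-E\xi^*)$.

So $v$ has a corner at $y_0$ whenever $c>2E\xi^*$. The same two estimates hold for the nonnegative cash-flow $X_+$.
\end{exmp}

\begin{thebibliography}{99}

\bibitem[Bahouri et al.(2011)]{BCD} Bahouri, H., Chemin, J.-Y., Danchin, R. (2011). \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer.

\bibitem[Bardou et al.(2009)]{BBP} Bardou, O., Bouthemy, S., Pag\`es, G. (2009). Optimal quantization for the pricing of swing options. \emph{Appl. Math. Finance} 16, 183--217.

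\bibitem[Barrera-Esteve et al.(2006)]{Bal} Barrera-Esteve, C., Bergeret, F., Dossal, C., Gobet, E., Meziou, A., Munos, R., Reboul-Salze, D. (2006). Numerical methods for the pricing of swing options: a stochastic control approach. \emph{Methodol. Comput. Appl. Probab.} 8, 517--540.

\bibitem[Basei et al.(2014)]{BCV} Basei, M., Cesaroni, A., Vargiolu, T. (2014). Optimal exercise of swing contracts in energy markets: an integral constrained stochastic optimal control problem. \emph{SIAM J. Financial Math.} 5, 581--608.

\bibitem[Bayer et al.(2021)]{BHP} Bayer, C., Harang, F. A., Pigato, P. (2021). Log-modulated rough stochastic volatility models. \emph{SIAM J. Financial Math.} 12, 1257--1284.

\bibitem[Bender and Dokuchaev(2016)]{BD1} Bender, C., Dokuchaev, N. (2016). A first-order BSPDE for swing option pricing. \emph{Math. Finance} 26, 461--491.

\bibitem[Bender and Dokuchaev(2017)]{BD2} Bender, C., Dokuchaev, N. (2017). A first-order BSPDE for swing option pricing: classical solutions. \emph{Math. Finance} 27, 902--925.

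\bibitem[Bennedsen(2017)]{Ben} Bennedsen, M. (2017). A rough multi-factor model of electricity spot prices. \emph{Energy Econ.} 63, 301--313.

\bibitem[Benth et al.(2011)]{BLN} Benth, F. E., Lempa, J., Nilssen, T. K. (2011). On the optimal exercise of swing options in electricity markets. \emph{J. Energy Markets} 4, 3--28.

\bibitem[Cardaliaguet and Souganidis(2022)]{CS} Cardaliaguet, P., Souganidis, P. E. (2022). On first order mean field game systems with a common noise. \emph{Ann. Appl. Probab.} 32, 2289--2326.

\bibitem[Catellier and Gubinelli(2016)]{CG} Catellier, R., Gubinelli, M. (2016). Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Process. Appl.} 126, 2323--2366.

\bibitem[Debussche and Fournier(2013)]{DF} Debussche, A., Fournier, N. (2013). Existence of densities for stable-like driven SDE's with H\"older continuous coefficients. \emph{J. Funct. Anal.} 264, 1757--1778.

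\bibitem[Delarue(2002)]{De} Delarue, F. (2002). On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. \emph{Stochastic Process. Appl.} 99, 209--286.

\bibitem[Du et al.(2013)]{DTZ} Du, K., Tang, S., Zhang, Q. (2013). $W^{m,p}$-solution ($p\ge2$) of linear degenerate backward stochastic partial differential equations in the whole space. \emph{J. Differential Equations} 254, 2877--2904.

\bibitem[Flandoli et al.(2010)]{FGP} Flandoli, F., Gubinelli, M., Priola, E. (2010). Well-posedness of the transport equation by stochastic perturbation. \emph{Invent. Math.} 180, 1--53.

\bibitem[Fournier and Printems(2010)]{FP} Fournier, N., Printems, J. (2010). Absolute continuity for some one-dimensional processes. \emph{Bernoulli} 16, 343--360.

\bibitem[Harang and Perkowski(2021)]{HP} Harang, F. A., Perkowski, N. (2021). $C^\infty$-regularization of ODEs perturbed by noise. \emph{Stoch. Dyn.} 21, 2140010.

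\bibitem[Keppo(2004)]{Ke} Keppo, J. (2004). Pricing of electricity swing options. \emph{J. Derivatives} 11, 26--43.

\bibitem[Meyer et al.(1999)]{MST} Meyer, Y., Sellan, F., Taqqu, M. S. (1999). Wavelets, generalized white noise and fractional integration: the synthesis of fractional Brownian motion. \emph{J. Fourier Anal. Appl.} 5, 465--494.

\bibitem[Peng(1992)]{Pe} Peng, S. (1992). Stochastic Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Control Optim.} 30, 284--304.

\bibitem[Qiu(2026)]{Qi} Qiu, J. (2026). Existence and uniqueness of viscosity solutions for stochastic Hamilton--Jacobi--Bellman equations. arXiv:2610.10806.

\bibitem[Qiu and Wei(2019)]{QW} Qiu, J., Wei, W. (2019). Uniqueness of viscosity solutions of stochastic Hamilton--Jacobi equations. \emph{Acta Math. Sci.} 39, 857--873.

\end{thebibliography}

\end{document}
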